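# Additive regression for density-valued responses observed through few draws: minimax rates and a polylogarithmic threshold

Claude

*Autonomous unpublished manuscript*

**Abstract:** We consider additive regression in the Bayes Hilbert space, with continuous and discrete predictors, when each of $n$ response densities is observed only through $N$ independent draws. The densities are supported on $[0,1]^q$, bounded away from zero and contained in a Hölder ball of known order $\beta$. The component maps have known Hölder smoothness, and the design density is bounded away from zero and infinity. We construct a synthetic response for the log-density that obeys the bias and variance bounds of a linear density estimator, even at resolutions where almost every cell is empty. With it we determine the minimax rate up to constants for all $N\ge C(\log n)^{1+q/(2\beta)}$. This threshold is sharp in order: below a small multiple of it, the minimax risk exceeds that rate by a factor of at least $\exp(c\sqrt{\log n})$. We determine the order of the logarithm of the excess factor down to $N\asymp\log n$, and show that for smaller $N$ the risk decays exponentially in $N$. We also show when smooth backfitting with the synthetic responses has the same limit law as with completely observed densities.

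**MSC2020 subject classifications:** Primary 62G08; secondary 62C20, 62G20.

**Keywords and phrases:** Additive model, Bayes Hilbert space, incomplete response, minimax rate, phase transition, smooth backfitting.

## 1. Introduction

In many regression problems the outcome for a subject is a whole distribution. The Bayes Hilbert space [18] equips densities with vector operations and an inner product, and so brings them within the scope of additive Hilbertian regression [5]. Jeon, Park and Van Keilegom [6] extended that methodology to mixed predictors and incomplete responses. A density, however, is itself almost always an incomplete response, since one only sees a sample from it. In the dose-response example of [6] there are 72 densities, each represented by 32 to 112 measurements.

For missing and censored responses, [6] uses a synthetic response with the correct conditional mean. Such a response need not be close to the unobserved one. Densities are instead pre-smoothed. Existing theory for pre-smoothing carries the reconstruction error of the individual densities into the final rate [11, 4, 7], so it yields polynomial rates in $n$ only if $N$ grows polynomially. Methods for small samples have been proposed that borrow from a densely sampled subgroup [12] or assume a finite-dimensional Gaussian model [14]. Risk bounds in both sample sizes are available for Wasserstein barycenters [1, 20], which are a different target. We are not aware of a minimax theory in the Bayes geometry.

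For the mean of discretely observed random curves, the effect of sampling is well understood [2]. There the target is linear in the curve, and observations from different subjects can simply be pooled. In the Bayes space the target is $\mathrm E\log f$ rather than $\mathrm Ef$. Pooling gives the wrong object, and $\log f(t)$ depends on a part of the domain where a given subject typically has no draw.

The aim of this paper is to determine what this nonlinearity costs. The model is
$$
\mathrm E(\operatorname{clr}f\mid \mathbf Z=\mathbf z)=\mu(\mathbf z)=m_0+\sum_{j=1}^d m_j(z_j),\qquad \operatorname{clr}f=\log f-\int\log f. \tag{1.1}
$$
As in [6], the law of the error may depend on $\mathbf Z$. We assume that $f$ is uniformly $\beta$-Hölder on $[0,1]^q$ and bounded away from zero, and that the design density is bounded away from zero and infinity. Put $\gamma=q/\beta$. Let $a$ be the largest ratio of dimension to smoothness among the continuous predictors. The analogue of the rate in [2] is
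$$
\delta_{n,N}=n^{-1/(2+a)}+(nN)^{-1/(2+a+\gamma)}. \tag{1.2}
$$
We prove that the minimax root mean squared error behaves as follows.

| Draws per density | Minimax risk |
|---|---|
| $N\ge C(\log n)^{1+\gamma/2}$ | $\asymp\delta_{n,N}$ |
| $C\log n\le N\le c(\log n)^{1+\gamma/2}$ | $\delta_{n,N}\exp\{\Theta((\log n)^{1+1/\gamma}N^{-1/\gamma})\}$ |
| $N\le C\log n$ | $\exp\{-\Theta(N)\}$, up to a constant factor |

Thus the nonlinearity costs only a constant once $N$ exceeds a power of $\log n$. For twice differentiable univariate densities this power is $5/4$. The transition is abrupt, since changing $N$ by a constant factor changes the risk by a factor $\exp\{\Theta(\sqrt{\log n})\}$.

Several of our tools are known. Polynomial approximation paired with moment matching goes back at least to [10]. Estimating Taylor terms by products of independent estimators is used, for example, in [9]. Truncating a product by the sum of its resolution levels is Smolyak's idea [13], and related truncations were used for integrals of powers of a single density in [8, 15]. The last row of the table has counterparts in panel models [3] and binomial mixtures [19], where the latent variable is finite-dimensional. The first two rows come from the interaction of different scales within one density. They rest on two new ingredients: a martingale inequality that controls truncated products of every degree without logarithmic loss, and a prior built from nested bumps.

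Section 2 describes the method. Section 3 gives the bias and variance of the synthetic response. Section 4 presents the minimax rates and the asymptotic distribution, and Section 5 contains a discussion. All proofs are in the Appendix.

## 2. Methodology

### 2.1. The space of densities

Let $S=[0,1]^q$. The map $\operatorname{clr}$ identifies the Bayes Hilbert space isometrically with $\mathbb H=\{h\in L^2(S):\int h=0\}$. We work in $\mathbb H$ with the usual operations, and write $\|\cdot\|$ for the norm of $L^2(S)$.

For $\beta>0$, let $\beta_0$ be the largest integer strictly smaller than $\beta$. The norm $\|\cdot\|_{C^\beta}$ is the largest supremum norm of the derivatives of order at most $\beta_0$, plus the largest $(\beta-\beta_0)$-Hölder constant of those of order $\beta_0$. We use the same definition for $\mathbb H$-valued maps. Fix $L\ge2$ and let
$$
\mathcal D=\Big\{f:\ \int_S f=1,\ \ f\ge 1/L,\ \ \|f\|_{C^\beta}\le L\Big\}.
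$$

### 2.2. General setting

Each predictor $Z_j$ is either continuous, with values in $[0,1]^{D_j}$, or discrete, with values in a fixed finite set. Let $\nu$ be the product of the uniform probability measures on these spaces. The pairs $(\mathbf Z_i,f_i)$, $1\le i\le n$, are i.i.d. Given these pairs, the draws $X_{i1},\dots,X_{iN}$ have density $f_i$ and are all independent. Only the predictors and the draws are observed.

**Condition (M).**

(M1) *$f\in\mathcal D$ almost surely.*

(M2) *The density of $\mathbf Z$ with respect to $\nu$ takes values in $[1/L,L]$.*

(M3) *The model (1.1) holds, and $\|m_j\|_{C^{s_j}}\le L$ for each continuous predictor, where $s_j>0$.*

Let $a=\max_jD_j/s_j$ over the continuous predictors, and $a=0$ if there are none. Define
$$
\mathcal R_{n,N}=\inf_{\hat\mu}\sup\Big(\mathrm E\int\|\hat\mu(\mathbf z)-\mu(\mathbf z)\|^2d\nu(\mathbf z)\Big)^{1/2},
$$
where the supremum is over all laws satisfying (M). For additive $\hat\mu$, the integral is the sum of the squared errors of the intercept and of the $\nu$-centered component maps. Constants $c,C>0$ depend only on the fixed quantities in (M) and may change from line to line.

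### 2.3. Synthetic responses

Let $\Pi_j$ be the orthogonal projection onto the functions that are polynomials of degree at most $\beta_0$ on each dyadic cube of side $2^{-j}$. Write $\Pi_j(t,x)$ for its kernel. By scaling and Taylor's formula,
$$
\Pi_j(t,t)\le C2^{qj},\qquad \|f-\Pi_jf\|_\infty\le C2^{-j\beta}\quad(f\in\mathcal D). \tag{2.1}
$$
Put $g=1-f/L$. Then $0\le g\le1-L^{-2}$ and $\log f=\log L-\sum_{k\ge1}g^k/k$. For an integer base level $b$, we have $g=\sum_{j\ge0}\Delta_j$, where
$$
\Delta_0=1-\Pi_bf/L,\qquad \Delta_j=-(\Pi_{b+j}-\Pi_{b+j-1})f/L\quad(j\ge1). \tag{2.2}
$$
We estimate $g^k$ by a product of $k$ independent estimators, keeping only the terms whose levels add up to at most $J$.

**Synthetic response algorithm.** Take integers $b,J$ and $T\le N$, and the $N$ draws of one subject.

*Splitting:* For each $1\le k\le T$, form $k$ disjoint batches of $\lfloor N/k\rfloor$ draws. Define $\hat\Delta_j^{k,l}$ by (2.2), with each $\Pi_if(t)$ replaced by the average of $\Pi_i(t,X)$ over the $l$th batch.

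*Multiplication:* Compute
$$
U_k(t)=\sum_{\substack{j_1,\dots,j_k\ge0\\ j_1+\dots+j_k\le J}}\ \prod_{l=1}^k\hat\Delta^{k,l}_{j_l}(t).
$$

*Output:* Return $\psi=-\sum_{k=1}^Tk^{-1}\big(U_k-\int_SU_k\big)\in\mathbb H$. □

The value $U_k(t)$ is the sum of the first $J+1$ coefficients of a product of $k$ polynomials. Given the batch averages, it takes $O(kJ^2)$ operations to compute.

### 2.4. Estimation of the additive model

For $0<\delta\le1$, let $\mathcal V_\delta$ be the following space of real-valued additive functions. A continuous predictor contributes piecewise polynomials of degree less than $s_j$ on a regular grid of mesh $1/\lceil\delta^{-1/s_j}\rceil$. A discrete predictor contributes all functions on its range.

Let $\mathbf e$ be the vector of functions in an $L^2(\nu)$-orthonormal basis of $\mathcal V_\delta$, and put $\hat G=n^{-1}\sum_i\mathbf e(\mathbf Z_i)\mathbf e(\mathbf Z_i)^\top$. With $\psi_i$ the synthetic response of the $i$th subject, define
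$$
\hat\mu(\mathbf z)=n^{-1}\sum_{i=1}^n\mathbf e(\mathbf z)^\top\hat G^{-1}\mathbf e(\mathbf Z_i)\,\psi_i \tag{2.3}
$$
if the smallest eigenvalue of $\hat G$ is at least $1/(2L)$. Otherwise set $\hat\mu=0$.

## 3. Theory for synthetic responses

The result of this section is non-asymptotic and concerns a single density. It can therefore be combined with any kind of predictor. Write $\mathrm E_f$ for expectation over $N$ draws from $f$.

**Condition (T).** *For a given integer $A$, we have $b\ge A$, $J\ge1$, $T=A(b+J)$ and $N\ge A2^{qb}T$.*

**Theorem 1.** *There exist $A$ and $C$, depending only on $(q,\beta,L)$, such that under (T) the following hold for all $f\in\mathcal D$, with $K=2^{q(b+J)}$.*

*(i) $\mathrm E_f\|\psi-\mathrm E_f\psi\|^2\le CK/N$.*

*(ii) $\|\mathrm E_f\psi-\operatorname{clr}f\|\le CK^{-1/\gamma}\exp(CJ2^{-b\beta})$.*

*(iii) If also $2^{2b\beta}\ge AJ$, then $\|\mathrm E_f\psi-\operatorname{clr}f\|\le CK^{-1/\gamma}$.*

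Parts (i) and (iii) are the usual bounds for a linear estimator of $f$ with $K$ basis functions. Here they hold for $\operatorname{clr}f$, and $K$ may be as large as $\exp(cN^{2/(2+\gamma)})$. At such resolutions $\psi$ is of no use as a reconstruction of one density. Its variance, however, is averaged out across subjects.

## 4. Theory for mixed predictors

### 4.1. Rates of convergence

Write $\lambda=\log n$ and $\mathcal E_{n,N}=\lambda(\lambda/N)^{1/\gamma}$. Recall $\delta_{n,N}$ from (1.2).

**Theorem 2.** *For the class defined by (M), there exist positive constants $c,C,c_1,C_1,n_0$ such that, for $n\ge n_0$, we have $\mathcal R_{n,N}\ge c\,\delta_{n,N}$ for every $N\ge1$, and the following hold.*

*(i) If $N\ge C_1\lambda^{1+\gamma/2}$, then $\mathcal R_{n,N}\le C\delta_{n,N}$.*

*(ii) In the intermediate range,*
$$
\begin{aligned}
\mathcal R_{n,N}&\le\delta_{n,N}\exp(C\mathcal E_{n,N})&&\text{if }\ C_1\lambda\le N\le C_1\lambda^{1+\gamma/2},\\
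\mathcal R_{n,N}&\ge\delta_{n,N}\exp(c\,\mathcal E_{n,N})&&\text{if }\ \lambda\le N\le c_1\lambda^{1+\gamma/2}.
\end{aligned}
$$

*(iii) If $N\le C_1\lambda$, then $e^{-CN}\le\mathcal R_{n,N}\le Ce^{-cN}$.*

The upper bounds are attained by (2.3), except for $N$ below a constant, where the zero estimator suffices. The lower bounds hold even when $\mathbf Z$ is known to have law $\nu$.

**Corollary 1.** *For the class defined by (M), let $N=N_n$ and $n\to\infty$.*

*(i) $\mathcal R_{n,N}\to0$ if and only if $N\to\infty$.*

*(ii) $\mathcal R_{n,N}=O(n^{-c})$ for some $c>0$ if and only if $\liminf N/\log n>0$.*

*(iii) $\mathcal R_{n,N}=\delta_{n,N}\,n^{o(1)}$ if and only if $N/\log n\to\infty$.*

*(iv) The ratio $\mathcal R_{n,N}/\delta_{n,N}$ is bounded if $N\ge C_1\lambda^{1+\gamma/2}$, and is at least $\exp(c\sqrt\lambda)$ if $N\le c_1\lambda^{1+\gamma/2}$.*

*(v) $\mathcal R_{n,N}\asymp n^{-1/(2+a)}$, the rate for completely observed densities, if and only if $\liminf N/n^{\gamma/(2+a)}>0$.*

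**Remark 1.** The exponent $1+\gamma/2$ has a simple explanation. Let each density contain $\ell$ nested bumps with random heights, and let a fine-scale signal be multiplied by the product of these heights. Differentiating the logarithm magnifies the effect on $\mathrm E\log f$ by $\ell!$, while the information in the draws carries a factor $N^\ell$. At the minimax balance the scales of the bumps cancel, and the problem becomes harder when $\ell^{2+\gamma}\gg N$. The product of the scales is $\exp\{-\Theta(\ell^2)\}$ and must stay above a small negative power of $n$. This allows $\ell$ up to the order $\sqrt{\log n}$.

### 4.2. Asymptotic distribution

The synthetic responses can also be used in the smooth backfitting (gB-SBF) estimator of [6], for scalar continuous, nominal and ordinal predictors.

**Theorem 3.** *Assume (M1), and that the conditions of Theorem 5 in [6] hold for the completely observed response $f$. Suppose that $N/n^{2\gamma/5}\to\infty$. Then $b,J,T$ can be chosen so that the gB-SBF component estimators computed from $\psi_1,\dots,\psi_n$ have the same joint limit law at rate $n^{2/5}$ as in that theorem.*

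Here $a=1/2$. By Corollary 1(v), no estimator attains the $L^2$ rate $n^{-2/5}$ uniformly over (M) when $N=o(n^{2\gamma/5})$.

**Example 1.** Take univariate densities and scalar predictors, all with smoothness two. The minimax rate is $n^{-2/5}+(nN)^{-1/3}$ for $N\ge C_1(\log n)^{5/4}$. Condition (D3) of [6] asks for every response to be reconstructed with error $o_p(n^{-2/5})$. Since the optimal rate for one density is $N^{-2/5}$, guaranteeing this takes $N\gg n$. Theorem 3 needs only $N\gg n^{1/5}$.

## 5. Conclusion and discussion

Treating a sampled density as an incomplete response reduces the number of draws needed for polynomial rates from a power of $n$ to a multiple of $\log n$. Recovering the full rate (1.2) takes $(\log n)^{1+\gamma/2}$ draws, and this order cannot be improved.

The threshold is located only up to a constant factor, and below it we do not identify the constants in the exponents. The tuning uses $\beta$, $s_j$ and $L$. Our constants are not optimized, and we make no claim about numerical performance. Densities that approach zero are not covered. Finally, the lower bounds concern the full model (M), and need not persist under further restrictions on the error law.

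## Appendix

### A.1. Some lemmas

We call a dyadic cube of side $2^{-j}$ a cube of level $j$. The first lemma gives square-root cancellation in truncated products of every degree.

**Lemma 1.** *Let $u_1,u_2,\dots$ be functions on $S$ with $|u_j|\le1$. Suppose that $u_j$ is a polynomial of degree at most $\beta_0$ on each cube of level $b+j$, and has integral zero over each cube of level $b+j-1$. Put*
$$
H_{r,m}=\sum_{\substack{j_1,\dots,j_r\ge1\\ j_1+\dots+j_r=m}}u_{j_1}\cdots u_{j_r}.
$$
*Then $\|H_{r,m}\|\le C_*^r\,m^{(r-1)/2}$ for all $r,m\ge1$, where $C_*$ depends only on $q$ and $\beta_0$.*

*Proof.* Counting terms gives
$$
|H_{r,m}|\le\binom{m-1}{r-1}\le e^r(m/r)^{r-1}. \tag{A.1}
$$
This suffices if $r^2>m/4$. Assume therefore that $r^2\le m/4$, and put $\theta=r/m\le1/4$.

Regard $S$ as a probability space, and let $\mathbb E_l$ be conditional expectation given the cubes of level $b+l$. We have $\mathbb E_lu_j=0$ for $l<j$. For $l\ge j$, the equivalence of norms on polynomials gives $\|u_j-\mathbb E_lu_j\|_\infty\le C2^{j-l}$. Hence
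$$
u_j=\sum_{l\ge j}d_{l,j},\qquad d_{l,j}=(\mathbb E_l-\mathbb E_{l-1})u_j,\qquad |d_{l,j}|\le C_22^{j-l}.
$$
Define polynomials in an indeterminate $x$ by
$$
F_l(x)=\frac1{3C_2}\sum_{j\le l\wedge m}e^{-\theta j}d_{l,j}x^j,\qquad M_l=\sum_{h=1}^lF_h,\qquad M_0=0.
$$
Write $[x^i]P$ for the coefficient of $x^i$ in $P$. Since $e^\theta/2\le2/3$,
$$
|[x^{l-i}]F_l|\le w_l\pi_i,\qquad w_l=e^{-\theta l}\le1,\qquad \pi_i=\tfrac13\big(\tfrac23\big)^i\quad(i\ge0).
$$
Here $\pi$ is a probability distribution. Let $\|P\|_*=\sup_i\|[x^i]P\|$. For $p\ge1$,
$$
\|F_hP\|_*\le w_h\|P\|_*,\qquad
\Big\|\sum_{h\le l}F_h^p\Big\|_*\le\sup_i\sum_h\pi^{*p}(ph-i)\le1, \tag{A.2}
$$
where $\pi^{*p}$ is the $p$-fold convolution.

Put $V_l=r+\sum_{h\le l}w_h^2$. We claim that, for all $l$ and $1\le p\le r$,
$$
\|M_l^p\|_*\le4^pB_{p,l},\qquad B_{p,l}=\sqrt{p!}\,V_l^{(p-1)/2}. \tag{A.3}
$$
For $p=1$ this follows from (A.2). For $p\ge2$ we use induction and the telescoping identity
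$$
M_l^p=\sum_{h\le l}F_h^p+p\sum_{h\le l}F_hM_{h-1}^{p-1}+\sum_{i=2}^{p-1}\binom pi\sum_{h\le l}F_h^iM_{h-1}^{p-i}. \tag{A.4}
$$
We also use $\sum_{h\le l}w_h^2V_{h-1}^y\le V_l^{y+1}/(y+1)$ for $y\ge0$.

The first sum in (A.4) has norm at most $1$. In the second sum, the coefficients of any fixed power of $x$ are martingale differences in $h$. By orthogonality, the second term has norm at most
$$
p\,4^{p-1}\Big((p-1)!\sum_{h\le l}w_h^2V_{h-1}^{p-2}\Big)^{1/2}\le\sqrt2\,4^{p-1}B_{p,l}.
$$
Since $w_h^i\le w_h^2$, the $i$th term in the last sum has norm at most
$$
\binom pi4^{p-i}\sqrt{(p-i)!}\ \frac{2V_l^{(p-i+1)/2}}{p-i+1}
\le4^{p-i}B_{p,l}\,\frac{2p^{i/2}V_l^{1-i/2}}{i!\,(p-i+1)}
\le4^{p-i}B_{p,l}\,\frac2{(i-1)!}.
$$
The last step uses $V_l\ge p$ and $p\le i(p-i+1)$. Since $\sqrt2/4+(2e-1)/16<1$, the claim (A.3) follows.

Finally, $V_l\le r+m/(2r)\le m/r$ and $r!\le r^{r-1}$, so $B_{r,l}\le m^{(r-1)/2}$. As $l\to\infty$, the coefficient $[x^m]M_l^r$ converges uniformly to $(3eC_2)^{-r}H_{r,m}$. This proves the lemma. □

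**Lemma 2.** *Assume (M). Suppose that $\|\mathrm E_f\psi-\operatorname{clr}f\|\le B$ and $\mathrm E_f\|\psi-\mathrm E_f\psi\|^2\le V$ for all $f\in\mathcal D$. If $n^{-1/(2+a)}\le\delta\le1$, the estimator (2.3) satisfies*
$$
\mathrm E\int\|\hat\mu-\mu\|^2d\nu\le C\{\delta^2+B^2+\delta^{-a}(1+V)/n\}.
$$

*Proof.* The space $\mathcal V_\delta$ is the orthogonal sum of the constants and the centered marginal spaces. Thus its dimension and $\sup_{\mathbf z}|\mathbf e(\mathbf z)|^2$ are both at most $C\delta^{-a}$.

We use the matrix Chernoff inequality [16]. For $n$ i.i.d. positive semidefinite $\kappa\times\kappa$ matrices with norm at most $H$ and mean at least $g_0I$, the smallest eigenvalue of their average is below $g_0/2$ with probability at most $\kappa\exp\{-ng_0/(8H)\}$. Hence the condition on $\hat G$ in (2.3) fails with probability at most $C\delta^{-a}e^{-cn\delta^a}\le C/n$. On that event the loss is at most $(\log L)^2$.

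By Taylor's formula there is a map $\mu_\delta\in\mathcal V_\delta\otimes\mathbb H$ with $\sup_{\mathbf z}\|\mu-\mu_\delta\|\le C\delta$. Write $\psi_i=\mu_\delta(\mathbf Z_i)+r_i+\epsilon_i$, where $\epsilon_i=\psi_i-\mathrm E(\psi_i\mid\mathbf Z_i)$. Then $\|r_i\|\le C\delta+B$ and $\mathrm E(\|\epsilon_i\|^2\mid\mathbf Z_i)\le C(1+B^2+V)$.

Condition on a design satisfying the eigenvalue bound. Least squares is a contraction in the empirical norm, so the fit to $(r_i)$ has squared $L^2(\nu)$ norm at most $2L\max_i\|r_i\|^2$. The fit to $(\epsilon_i)$ has expected squared norm at most $C(1+B^2+V)\operatorname{tr}(\hat G^{-1})/n$. Since $\operatorname{tr}(\hat G^{-1})\le C\delta^{-a}\le Cn$, the lemma follows. □

### A.2. Proof of Theorem 1

By (2.1) there is $\varepsilon=C2^{-b\beta}$ such that $\|\Delta_0\|_\infty\le1-L^{-2}+\varepsilon$ and $\|\Delta_j\|_\infty\le\varepsilon2^{-j\beta}$ for $j\ge1$. For large $A$, therefore,
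$$
\sum_{j\ge0}\|\Delta_j\|_\infty\le\varrho:=1-\tfrac12L^{-2}.
$$

*Variance.* Fix $t$ and $k\le T$. Let $\mathbf v$ and $\Sigma$ be the mean and covariance matrix of $(\hat\Delta_j^{k,1}(t))_{0\le j\le J}$, so that $\mathbf v=(\Delta_j(t))_j$. The functions $\Pi_b(t,\cdot)$ and $(\Pi_{b+j}-\Pi_{b+j-1})(t,\cdot)$, $j\ge1$, are mutually orthogonal. Using $f\le L$, (2.1) and the Cauchy–Schwarz inequality, we get in the positive semidefinite order
$$
\Sigma\preceq\sigma\operatorname{diag}(2^{qj}),\qquad \mathbf v\mathbf v^\top\preceq\varrho\operatorname{diag}(|\Delta_j(t)|),\qquad \sigma=C2^{qb}k/N.
$$
The variance of $U_k(t)$ is the quadratic form of $(\mathbf v\mathbf v^\top+\Sigma)^{\otimes k}-(\mathbf v\mathbf v^\top)^{\otimes k}$ at the indicator vector of $\{j_1+\dots+j_k\le J\}$. Expand according to the number $r\ge1$ of factors $\Sigma$. Tensor products of positive semidefinite matrices preserve the order, so
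$$
\begin{aligned}
\operatorname{Var}U_k(t)
&\le\sum_{r=1}^k\binom kr\varrho^{2(k-r)}\sigma^r\sum_{m=0}^J\binom{m+r-1}{r-1}2^{qm}\\
&\le2^{qJ+1}k\sigma\varrho^{2k-2}\sum_{i\ge0}\frac{\{k\sigma(J+k)/\varrho^2\}^i}{(i!)^2}\\
&\le2^{qJ+1}k\sigma\varrho^{2k-2}\exp\big\{2\sqrt{k\sigma(J+k)}/\varrho\big\}.
\end{aligned}
$$
By (T), $k\sigma(J+k)\le Ck^2/A$. For large $A$ the exponential is thus at most $\varrho^{-k}$, and $\operatorname{Var}U_k(t)\le Ck^2\varrho^kK/N$. Part (i) follows from Minkowski's inequality, since centering is a contraction in $L^2(S)$.

*Bias.* The functions $u_j=2^{j\beta}\Delta_j/\varepsilon$ satisfy the assumptions of Lemma 1. By independence of the batches, $g^k-\mathrm E_fU_k$ is the sum of the products $\Delta_{j_1}\cdots\Delta_{j_k}$ with $j_1+\dots+j_k>J$. Grouping them by the number $r$ of nonzero indices gives
$$
g^k-\mathrm E_fU_k=\sum_{m>J}2^{-m\beta}\sum_{r=1}^k\binom kr\Delta_0^{k-r}\varepsilon^rH_{r,m}.
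$$
Note that $\sum_{k\ge r}k^{-1}\binom kr\varrho^{k-r}=r^{-1}(1-\varrho)^{-r}$. With $\bar\varepsilon=\varepsilon/(1-\varrho)$, we obtain
$$
\|\mathrm E_f\psi-\operatorname{clr}f\|\le C\varrho^T+\sum_{m>J}2^{-m\beta}\sum_{r\ge1}\bar\varepsilon^{\,r}\|H_{r,m}\|. \tag{A.5}
$$
For large $A$ we have $\varrho^T\le2^{-(b+J)\beta}=K^{-1/\gamma}$ and $1+\bar\varepsilon\le2^{\beta/2}$. By (A.1), the inner sum in (A.5) is at most $\bar\varepsilon(1+\bar\varepsilon)^{m-1}$. The double sum is therefore at most $C\bar\varepsilon2^{-J\beta}e^{J\bar\varepsilon}$, which proves (ii).

For (iii), the same bound shows that the terms with $m>2J$ contribute at most $C\bar\varepsilon2^{-J\beta}$. If $2^{2b\beta}\ge AJ$ and $A$ is large, then $C_*\bar\varepsilon\sqrt{2J}\le1/2$. For $J<m\le2J$, Lemma 1 then bounds the inner sum by $2C_*\bar\varepsilon$. These terms also contribute at most $C\bar\varepsilon2^{-J\beta}\le CK^{-1/\gamma}$. □

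### A.3. Proofs for Section 4

Throughout, $\rho=1/(2+a+\gamma)$ and $n$ is sufficiently large.

#### A.3.1. Upper bounds in Theorem 2

For $\delta\in[\delta_{n,N},1]$, choose $b+J=\lceil\beta^{-1}\log_2(1/\delta)\rceil$, so that $K\asymp\delta^{-\gamma}$. By (1.2), $\delta^{-a}(1+K/N)/n\le C\delta^2$. Under (T), Lemma 2 and Theorem 1(i) give
$$
\mathcal R_{n,N}\le C\delta+C\sup_{f\in\mathcal D}\|\mathrm E_f\psi-\operatorname{clr}f\|. \tag{A.6}
$$

For (i), take $\delta=\delta_{n,N}$. Then $b+J\asymp\lambda$, uniformly in $N$. Let $b$ be the smallest integer with $2^{2b\beta}\ge A(b+J)$, the sum $b+J$ being fixed as above. Then $b\ge A$, $J\ge1$ and $2^{qb}T\le C\lambda^{1+\gamma/2}$. So (T) holds if $C_1$ is large, and Theorem 1(iii) applies.

For (ii), keep the same $\delta$ and let $b$ be the largest integer with $A2^{qb}T\le N$. If $C_1$ is large, then $b\ge A$. Also $b=O(\log\lambda)$, so $J\ge1$. Since $J2^{-b\beta}\le C\mathcal E_{n,N}$, Theorem 1(ii) gives the bound. The constant prefactor is absorbed because $\mathcal E_{n,N}\ge c\sqrt\lambda$.

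For (iii), fix a constant $b\ge A$ so large that the exponential factor in Theorem 1(ii) is at most $2^{J\beta/2}$. Take $\delta=e^{-c'N}$. If $c'$ is small and $N$ exceeds a constant, then $\delta\ge\delta_{n,N}$ and (T) holds. So (A.6) gives $\mathcal R_{n,N}\le C\delta^{1/2}$. For the remaining $N$, the zero estimator has risk at most $\log L$. □

#### A.3.2. Two elementary lower bounds

From now on $\mathbf Z$ has law $\nu$. If $a>0$, order the predictors so that $a=D_1/s_1$. Fix a smooth function $\varphi$, compactly supported in $(0,1)^q$, such that $|\varphi|\le1$, $\int\varphi=0$ and $\varphi=1$ on $[1/4,1/2]^q$. Let $c_0>0$ be a sufficiently small constant.

First we show $\mathcal R_{n,N}\ge cn^{-1/(2+a)}$. Take $\operatorname{clr}f=\{h(Z_1)+\zeta\}\varphi$, where $|h|\le c_0$ and $\zeta$ is independent noise with density proportional to $\cos^2(\pi x/(2c_0))$ on $[-c_0,c_0]$. The data are a randomization of the scalar regression data $(\mathbf Z_i,h(Z_{i1})+\zeta_i)$. A shift of the noise by $y$ has squared Hellinger distance at most $Cy^2$.

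With $\delta=n^{-1/(2+a)}$, let $h$ range over signed sums of $\asymp\delta^{-a}$ disjoint smooth bumps of height $c\delta$ and width $\asymp\delta^{1/s_1}$. If $a=0$, let $h=\pm c\delta$. Neighboring hypotheses have squared Hellinger distance at most $Cc^2n\delta^{2+a}=Cc^2$. For small $c$, Assouad's lemma [17, Theorem 2.12] gives the bound.

Next let $\omega$ be uniform on $[0,2\pi]$ and let $k\ge2$ be even. Expanding $\cos^p\omega$ in exponentials shows that $\mathfrak m_p=\mathrm E\{\cos(k\omega)\cos^p\omega\}$ satisfies
$$
0\le\mathfrak m_p\le1,\qquad \mathfrak m_p=0\ \text{ if }p<k\text{ or }p\text{ is odd},\qquad \mathfrak m_k=2^{-k}. \tag{A.7}
$$
Take $k=2N$ and $f=1+c_0\varphi\cos\omega$, independent of $\mathbf Z$, where now $\omega$ has one of the two densities $(1\pm\cos k\omega)/(2\pi)$. The likelihood of $N$ draws is a polynomial of degree $N$ in $\cos\omega$. By (A.7), both choices give the same law of the data.

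The two functions $\mathrm E\log f$ agree where $\varphi=0$. Where $\varphi=1$, they differ by $2\sum_pc_0^p\mathfrak m_p/p\ge2(c_0/2)^k/k$. Both sets have positive measure, so a fixed fraction of this difference remains after centering. Hence $\mathcal R_{n,N}\ge e^{-CN}$.

#### A.3.3. Lower bounds from nested bumps

It remains to prove $\mathcal R_{n,N}\ge c(nN)^{-\rho}$ and the lower bound in Theorem 2(ii).

*Step 1: the random background.* Let $Q_0=S$. Let $Q_{j+1}$ be the image of $[1/4,1/2]^q$ under the dilation and translation that map $S$ onto $Q_j$. Let $\varphi_j$ be the copy of $\varphi$ on $Q_j$. Then $\varphi_j=1$ on $Q_{j+1}$. Consequently the $\varphi_j$ are orthogonal to each other and to constants, and $\|\varphi_j\|^2\le4^{-jq}$.

Take an integer $\ell\ge0$ and an even integer $k\ge2$. Put $r=k\ell$ and $Q=Q_{2\ell}$. Below, sums and products over $j$ run over $\ell\le j<2\ell$. With independent uniform angles $\omega_j$, define
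$$
v_j=c_04^{-j\beta},\qquad u=\sum_jv_j\cos(\omega_j)\varphi_j,\qquad \chi=\prod_j\cos(k\omega_j).
$$
For $\ell=0$ this means $u=0$ and $\chi=1$.

We have $\|u\|_{C^\beta}\le Cc_0$ uniformly in $\ell$. For non-integer $\beta$ this follows from
$$
\sum_j4^{-j(\beta-\beta_0)}\min(1,4^jh)\le Ch^{\beta-\beta_0},\qquad h>0.
$$
For integer $\beta$ it follows because the derivatives of $\varphi_j$ vanish outside the disjoint sets $Q_j\setminus Q_{j+1}$. Choose $c_0$ so that $\|u\|_{C^\beta}\le1/8$ and $\sum_jv_j^2\le4^{-2\ell\beta}$.

On $Q$, the function $u$ equals the random constant $U=\sum_jv_j\cos\omega_j$. For $|y|\le1/8$ let
$$
\Lambda(y)=\mathrm E\log(1+U+\chi y),\qquad \vartheta=\Lambda'(0)=\sum_{p\ge0}(-1)^p\mathrm E(\chi U^p).
$$
By (A.7), every term in the multinomial expansion of this series is nonnegative. Keeping only the term in which each $\cos\omega_j$ has power $k$ gives
$$
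\vartheta\ge\frac{r!}{(k!)^\ell}\prod_j\Big(\frac{v_j}2\Big)^k\ge\vartheta_0:=\prod_j\Big(\frac{\ell v_j}{2e}\Big)^k. \tag{A.8}
$$
Also $|\Lambda''|\le2$, and each higher derivative is bounded by a constant depending only on its order.

*Step 2: the information in $N$ draws.* Let $h$ be supported in $Q$, with $\int h=0$ and $|h|\le1/8$. Let
$$
P_h(x_1,\dots,x_N)=\mathrm E\prod_{i=1}^N\{1+u(x_i)+\chi h(x_i)\},\qquad
\mathcal I=\prod_j\big(Nv_j^24^{-jq}/k\big)^k.
$$
We claim that
$$
\mathrm{KL}(P_h,P_0)\le3e^{3r}N\mathcal I\|h\|^2, \tag{A.9}
$$
provided that either $\ell=0$ or
$$
N4^{-2\ell\beta}\le r,\qquad N\|h\|^2\le\min(1,\mathcal I). \tag{A.10}
$$
For $\ell=0$, the divergence is $N\int(1+h)\log(1+h)\le N\|h\|^2$.

Now assume (A.10). Jensen's inequality and $\log(1+u)\ge u-u^2$ give $P_0\ge\exp(-N\sum_jv_j^2)\ge e^{-r}$ pointwise. Therefore $\mathrm{KL}(P_h,P_0)\le e^r\int(P_h-P_0)^2$.

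Let $(u',\chi')$ be an independent copy of $(u,\chi)$. Put $w_j=v_j^2\|\varphi_j\|^2$ and
$$
W=\langle u,u'\rangle=\sum_jw_j\cos\omega_j\cos\omega_j'.
$$
Then $N\sum_jw_j\le r$. Since $h$ is orthogonal to $1$, $u$ and $u'$, Taylor's formula gives
$$
\begin{aligned}
\int(P_h-P_0)^2&=\mathrm E(1+W+\chi\chi'\|h\|^2)^N-\mathrm E(1+W)^N\\
&\le N\|h\|^2\,\mathrm E\{\chi\chi'(1+W)^{N-1}\}+\tfrac12N^2\|h\|^4e^{r+1}.
\end{aligned}
$$
By (A.10), the last term is at most $2e^rN\mathcal I\|h\|^2$. Each $\mathrm E(\chi\chi'W^p)$ is nonnegative, so (A.7) yields
$$
\mathrm E\{\chi\chi'(1+W)^{N-1}\}\le\mathrm E(\chi\chi'e^{NW})
=\prod_j\sum_{p\ge k}\frac{(Nw_j)^p\mathfrak m_p^2}{p!}
\le\prod_j\frac{(Nw_j)^ke^{Nw_j}}{k!}\le e^{2r}\mathcal I.
$$
This proves (A.9).

*Step 3: the hypotheses.* For $\delta>0$ put $\eta=\delta/\vartheta$, and suppose that
$$
\eta\le\min(\vartheta/4,\,1/8),\qquad (\eta/c_0)^{1/\beta}\le4^{-2\ell}/16,\qquad \delta\le c_0. \tag{A.11}
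$$
Tile $Q$ by congruent cubes whose side is between one and two times $(\eta/c_0)^{1/\beta}$. Let $\tilde\varphi_l$ be the copies of $\varphi$ on these cubes.

If $a>0$, tile $[0,1]^{D_1}$ in the same way at scale $(\delta/c_0)^{1/s_1}$. Let $\phi_i$ be the copies on these tiles of a fixed smooth bump with values in $[0,1]$, compactly supported in the open unit cube and equal to one on a subcube. If $a=0$, use the single function $\phi_1=1$.

The number $M$ of pairs $(i,l)$ satisfies $M\ge8$ and $M\ge c|Q|\eta^{-\gamma}\delta^{-a}$. For $\tau\in\{0,1\}^M$ define
$$
h_\tau(z,t)=\eta\sum_{i,l}\tau_{il}\phi_i(z)\tilde\varphi_l(t),\qquad f=1+u+\chi h_\tau(Z_1,\cdot),
$$
with the angles independent of $\mathbf Z$. For small $c_0$ we have $f\in\mathcal D$.

The conditional mean of $\log f(t)$ is $\Lambda(h_\tau(z_1,t))$ on $Q$. Outside $Q$ it depends on neither $\mathbf z$ nor $\tau$. By (A.11), $\vartheta/2\le\Lambda'\le3\vartheta/2$ on $[-\eta,\eta]$. Since also $\eta^2\le\delta$, the function $y\mapsto\{\Lambda(\eta y)-\Lambda(0)\}/\delta$ and its derivatives of each fixed order are uniformly bounded on $[-1,1]$. When $a>0$, the part of $\mu$ that depends on $z_1$ therefore has $C^{s_1}$ norm at most $Cc_0\le L$. Thus (M) holds.

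Consider a product cell $(i,l)$ on which $\tau_{il}\ne\tau'_{il}$, and a point $z$ with $\phi_i(z)=1$. The two conditional means of $\log f$ agree on a fixed fraction of the $l$th cube. They differ by at least $\delta/2$ on another fixed fraction. Subtracting a constant cannot remove this variation, so
$$
\int\|\mu_\tau-\mu_{\tau'}\|^2d\nu\ge c\,\delta^2|Q|\,\frac{\#\{(i,l):\tau_{il}\ne\tau'_{il}\}}M.
$$

By the Varshamov–Gilbert bound [17, Lemma 2.9], there are at least $2^{M/8}$ nonzero vectors $\tau$ that differ from each other and from zero in at least $M/8$ places. Fano's inequality [17, Theorem 2.5] bounds the risk below by a constant times their separation, provided that their divergences from $\tau=0$ are at most a small multiple of $M$. By (A.9), these divergences are at most $3e^{3r}nN\mathcal I\eta^2|Q|$. Using (A.8) and $|Q|=4^{-2q\ell}$, we conclude that there is $c_2>0$ such that
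$$
\mathcal R_{n,N}\ge c\,4^{-q\ell}\delta\qquad\text{if}\qquad e^{3r}nN\,\mathcal I\,\vartheta_0^{-(2+\gamma)}\,\delta^{1/\rho}\le c_2. \tag{A.12}
$$
This conclusion is subject to (A.11) and, when $\ell\ge1$, to (A.10) with $\eta^2$ in place of $\|h\|^2$.

*Step 4: the choice of parameters.* Taking $\ell=0$ and $\delta=(c_2/(nN))^\rho$ gives $\mathcal R_{n,N}\ge c(nN)^{-\rho}$ for every $N$. Together with Section A.3.2, this proves $\mathcal R_{n,N}\ge c\,\delta_{n,N}$.

Now let $\lambda\le N\le c_1\lambda^{1+\gamma/2}$, where $c_1\le1$. Let $\ell\ge1$ and take
$$
\delta=(c_2/(nN))^\rho\,(4^qe)^r.
$$
Because $4^{-jq}v_j^{-\gamma}=c_0^{-\gamma}$, the scales cancel:
$$
\mathcal I\,\vartheta_0^{-(2+\gamma)}=\Big\{\frac{(2e)^{2+\gamma}c_0^{-\gamma}N}{k\ell^{2+\gamma}}\Big\}^r.
$$
Hence the condition in (A.12) holds whenever
$$
k\ell^{2+\gamma}\ge C_3N \tag{A.13}
$$
for a suitable constant $C_3$.

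If $k\le N$, the definitions give $\vartheta_0\ge e^{-Ck\ell^2}$, $\mathcal I\ge e^{-Ck\ell^2}$ and $\max(\delta,\eta)\le n^{-\rho}e^{Ck\ell^2}$. Choose $c_3\in(0,1)$ so small that $k\ell^2\le c_3\lambda$ implies
$$
\min(\vartheta_0,\mathcal I)\ge n^{-\rho/4},\qquad \max(\delta,\eta)\le n^{-\rho/2}.
$$
In that case $\ell\le\sqrt\lambda$, and $N$ is polylogarithmic in $n$. So (A.11) and the second part of (A.10) hold for large $n$.

For a large constant $A_1$, take $\ell=\lceil A_1(N/\lambda)^{1/\gamma}\rceil$. Let $k$ be the largest even integer not exceeding $c_3\lambda/\ell^2$. If $c_1$ is small enough in terms of $A_1$, then $\ell^2\le c_3\lambda/2$. Thus $2\le k\le N$ and $k\ge c_3\lambda/(2\ell^2)$. It follows that
$$
\frac{k\ell^{2+\gamma}}N\ge\frac{c_3A_1^\gamma}2,\qquad \frac Nr\le\frac{2\ell^{1+\gamma}}{c_3},\qquad r\ge\frac{c_3\lambda}{2\ell}\ge c\,\mathcal E_{n,N}.
$$
For large $A_1$, the first inequality gives (A.13). Since $\ell\ge A_1$, the second gives $N/r\le4^{2\ell\beta}$, which is the first part of (A.10).

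Therefore (A.12) yields $\mathcal R_{n,N}\ge c(nN)^{-\rho}e^r$. In this range $\delta_{n,N}\le2(nN)^{-\rho}$ and $\mathcal E_{n,N}\ge\sqrt\lambda$. The lower bound in (ii) follows, and the proof of Theorem 2 is complete. □

#### A.3.4. Proof of Corollary 1

The risk $\mathcal R_{n,N}$ is nonincreasing in $N$. This fact and Theorem 2(iii) give (i) and (ii). For $N<\lambda$, monotonicity and Theorem 2(ii) give
$$
\mathcal R_{n,N}\ge\mathcal R_{n,\lceil\lambda\rceil}\ge n^c\delta_{n,\lceil\lambda\rceil}\ge n^c\delta_{n,N}/\lceil\lambda\rceil.
$$
Together with Theorem 2(i) and (ii), this proves (iii) and (iv). Part (v) follows from the bound $\mathcal R_{n,N}\ge c\,\delta_{n,N}$ and Theorem 2(i), by comparing the two terms of (1.2). □

#### A.3.5. Proof of Theorem 3

We use two results of [6]. Theorem 5 there allows the responses to be replaced by estimates whose maximal error is $o_p(n^{-2/5})$. Theorem 4 there, under the same design conditions and smoothing parameters, gives the rate $O_p(n^{-2/5})$ for each component estimator at a fixed interior point or discrete level.

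Choose $b+J\asymp\log n$ so that $K/n^{2\gamma/5}\to\infty$ and $K/N\to0$. Choose $b$ as in the proof of Theorem 2(i). Then (T) holds for large $n$. Write $\psi_i=\mathrm E_{f_i}\psi+\epsilon_i$. By Theorem 1(iii),
$$
\max_i\|\mathrm E_{f_i}\psi-\operatorname{clr}f_i\|=o(n^{-2/5}).
$$
So the estimators computed from the responses $\mathrm E_{f_i}\psi$ have the stated limit law.

The backfitting equations are linear with real coefficients. Hence a component estimator at a fixed point is a combination of the responses with real weights $w_i$ that depend only on the predictors.

Apply Theorem 4 of [6] to standard normal responses $\zeta_i$ that are independent of the predictors. It gives $\sum_iw_i\zeta_i=O_p(n^{-2/5})$. This sum is conditionally normal with variance $\sum_iw_i^2$, so $\sum_iw_i^2=O_p(n^{-4/5})$.

Given the predictors and the densities, the $\epsilon_i$ are independent and centered. By Theorem 1(i),
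$$
\Big\|\sum_iw_i\epsilon_i\Big\|=O_p\big(n^{-2/5}\sqrt{K/N}\big)=o_p(n^{-2/5}).
$$
Slutsky's lemma completes the proof. □
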